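# A Private G2R Bound: Learning Linear Classifiers from Private Synthetic Data with Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data is often proposed as a substitute for real data that cannot be released. For this to work, the synthesizer must protect the real examples, and a classifier trained on its output must be accurate on real data. We determine, up to logarithmic factors, how many real examples this takes for linear classifiers on $d$ features of $b$ bits each. Under $(\varepsilon,\delta)$-differential privacy, excess risk $\alpha$ requires $\tilde\Theta(d/\alpha^2+d/(\alpha\varepsilon))$ examples, with only polylogarithmic dependence on $b$. In particular, halfspaces can be learned privately, properly and agnostically from a number of examples nearly linear in $d$. The general-purpose bounds for this problem are quadratic in $d$. We also show that, for fixed $b$, making the $H\Delta H$-distance between synthetic and real data small requires $\tilde\Theta(d^{3/2}/(\alpha^2\varepsilon))$ examples.

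## 1 Introduction

Generative models allow a data holder to publish synthetic examples in place of sensitive ones. Chang, Wang, Chou and Chang [9] studied when a classifier trained on such examples generalizes to real data. Their GAN-to-Real (G2R) bound expresses the gap through a feature discrepancy and a label inconsistency. They argued that the older domain adaptation (DA) bound [4] demands more from synthetic data than learning needs.

Both bounds assess a synthetic dataset after it has been produced. Neither says whether a good one can be produced without exposing the real examples. How much real data does a private synthesizer need? This question contains the sample complexity of private learning, which has remained unresolved even for linear classifiers [3, 15, 16, 22]. Without privacy, about $d$ examples suffice in dimension $d$. With privacy, we know of no earlier bound that is nearly linear in $d$, even for binary features.

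Our contributions are as follows:

1. We give a private synthesizer that uses $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ real examples. Every linear classifier that fits its output has excess real risk at most $\alpha$. No margin or distributional assumption is needed, and the bound is optimal up to logarithmic factors (Theorem 4.3, our main result).

2. We show that controlling the DA bound is strictly more expensive. For fixed precision:

    (a) $\tilde O(d^{3/2}/(\alpha^2\varepsilon))$ examples suffice (Theorem 4.1), and

    (b) $\Omega(d^{3/2}/(\alpha^2\varepsilon))$ examples are necessary (Theorem 4.2).

3. We derive both upper bounds from a new private mechanism. It minimizes any bounded loss determined by signs of linear forms, with additive error nearly linear in the dimension (Theorem 4.4).

## 2 Related Works

### 2.1 Supervised Learning from Synthetic Data

The works of [9, 25] bound real risk in terms of a mismatch between synthetic and real data. The work of [23] obtains transfer rates under a density-ratio condition and shows that transfer can fail without one.

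Private query release supplies synthetic data with guarantees. For linear classifiers, the net mechanism [5] needs $\tilde O(d^2b/(\alpha^3\varepsilon))$ examples. Private multiplicative weights [13] needs $\tilde O(d^{5/2}b^{3/2}/(\alpha^2\varepsilon))$. Our Theorem 4.1 inserts our mechanism into the known reduction from query release to agnostic learning [12]. Our Theorem 4.2 uses the combination of reconstruction and fingerprinting from [7], with a correlation argument as in [11].

### 2.2 Private Learning of Linear Classifiers

Finite precision is necessary, because thresholds on the real line cannot be learned privately [1]. The table lists upper bounds at constant accuracy and privacy, omitting powers of $\log d$. The second, third and fourth rows concern separable data.

| Method | Number of examples |
|---|---|
| Exponential mechanism [17, 20] | $d^2b$ |
| Beimel, Moran, Nissim and Stemmer [3] | $d^{4.5}\,2^{O(\log^*b)}$ |
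| Kaplan, Mansour, Stemmer and Tsfadia [15] | $d^{2.5}\,2^{O(\log^*b)}$ |
| Nissim, Tsfadia and Yan [22] | $d^{5.5}\log^*b$ |
| This work | $d\cdot\mathrm{polylog}\,b$ |

Karni and Tsfadia [16] recently revisited the problem by learning one component at a time, and describe its sample complexity as unresolved. Moran and Yan [21] give a private learner whose sample size is nearly linear in the Littlestone dimension. For halfspaces that dimension is $\Omega(d^2)$ [19]. Their rank-based learner for subspaces suggested to us that privacy should be charged to one direction at a time.

Our construction borrows several other ideas. The determinant below is that of Vaidya's volumetric barrier [24], and its reweighting resembles the weights of Lee and Sidford [18]. Brown, Hopkins and Smith [6] obtain stability by down-weighting points of high leverage. Gaussian steps in a slowly varying metric are familiar from Dikin walks [14].

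## 3 Supervised Learning from Private Synthetic Data

This section recalls differential privacy and fixes the learning procedure.

### 3.1 Differential Privacy

Two distributions $\pi,\pi'$ are *$(\varepsilon,\delta)$-close* if $\pi(E)\le e^\varepsilon\pi'(E)+\delta$ and $\pi'(E)\le e^\varepsilon\pi(E)+\delta$ for every event $E$. A mechanism is *$(\varepsilon,\delta)$-private* if replacing one input record always yields $(\varepsilon,\delta)$-close output distributions. Throughout, $0<\alpha,\varepsilon\le1$ and $0<\delta\le1/2$.

We use advanced composition [10]. An adaptive sequence of $T$ mechanisms is $(\varepsilon,\delta)$-private if each is private with parameters

$$\Big(\varepsilon/\sqrt{8T\log(2/\delta)},\ \ \delta/(2T)\Big).\tag{1}$$

### 3.2 Detailed Method and Notations

Real features lie in $X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$, where $b\ge1$, and labels lie in $\{\pm1\}$. The class $H$ consists of the classifiers $h_\theta(x)=\operatorname{sgn}\langle\theta,(x,1)\rangle$, with $\operatorname{sgn}0=1$.

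We write $D_r$ and $D_g$ for the real and synthetic distributions, $X_r$ and $X_g$ for their feature marginals, and $R_r(h)$ and $R_g(h)$ for the misclassification risks. Let $R^*=\min_{h\in H}R_r(h)$. The notation $\tilde O$ hides a fixed power of $\log(2db/(\alpha\varepsilon\delta))$.

Step 1. The data holder receives $n$ independent examples from an arbitrary $D_r$.

Step 2. An $(\varepsilon,\delta)$-private *synthesizer* maps these examples to $D_g$.

Step 3. A learner selects $h\in H$ using only $D_g$.

Step 4. The classifier is judged by $R_r(h)$.

We use three classical facts about classes of VC dimension $O(d)$ [2]:

- With $O((d+\log(1/\delta))/\alpha^2)$ examples, all empirical frequencies are within $\alpha$ of their expectations, with probability $1-\delta$.
- With $\tilde O(d/\alpha)$ examples, every classifier of empirical risk at most $\alpha/2$ has risk at most $\alpha$, with the same probability.
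- Learning $H$ to a small excess risk $\alpha$ with probability $0.99$ requires $\Omega(d/\alpha^2)$ examples.

## 4 Bounds for Supervised Learning from Private Synthetic Data

We first find the cost of controlling the DA bound. We then show that generalization alone is cheaper, and finally describe the mechanism behind both results. All proofs are in the Supplementary Materials.

### 4.1 Domain Adaptation Bound

Let $\lambda=\min_{h\in H}(R_r(h)+R_g(h))$. The DA bound [4] is

$$R_r(h)\le R_g(h)+\lambda+\tfrac12d_{H\Delta H}(X_g,X_r),\tag{2}$$

where

$$\tfrac12d_{H\Delta H}(X_g,X_r)=\sup_{h,h'\in H}\big|\mathbb P_{X_g}[h\ne h']-\mathbb P_{X_r}[h\ne h']\big|.$$

**Theorem 4.1.** *There is an $(\varepsilon,\delta)$-private synthesizer that uses*

$$n=\tilde O\Big(\frac{d^{3/2}\sqrt b}{\alpha^2\varepsilon}\Big)$$

*examples and, with probability at least $1-\delta$, outputs a distribution $D_g$ on $X\times\{\pm1\}$ such that*

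$$\tfrac12d_{H\Delta H}(X_g,X_r)\le\alpha\qquad\text{and}\qquad\sup_{h\in H}|R_g(h)-R_r(h)|\le\alpha.\tag{3}$$

### 4.2 Cost of the Domain Adaptation Bound

The exponents of $d$, $\alpha$ and $\varepsilon$ in Theorem 4.1 cannot be improved.

**Theorem 4.2.** *Let $d^{-1/2}\le\alpha\le1/240$ and $\delta\le\varepsilon/\sqrt d$. Fix either inequality in Eq. (3). An $(\varepsilon,\delta)$-private synthesizer that achieves it with probability $0.99$, for every $D_r$ with features in $\{0,1\}^d$, needs $n=\Omega(d^{3/2}/(\alpha^2\varepsilon))$ examples.*

### 4.3 Private GAN-to-Real Bound

The G2R bound [9] replaces the supremum in Eq. (2) by the single pair formed by the trained classifier and a jointly optimal one. This suggests asking only that the trained classifier be accurate. Doing so saves a factor of $\sqrt d$.

**Theorem 4.3.** *There is an $(\varepsilon,\delta)$-private synthesizer that uses*

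$$n=\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\Big)\tag{4}$$

*examples and outputs the uniform distribution $D_g$ on $2d$ linearly separable examples in $\mathbb R^d\times\{\pm1\}$. With probability at least $1-\delta$,*

$$R_r(h)\le R^*+\alpha\qquad\text{for every }h\in H\text{ with }R_g(h)=0.\tag{5}$$

*If $R^*=0$, the first term of Eq. (4) can be dropped.*

*Conversely, let $\alpha$ be below an absolute constant and let $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-private procedure that attains excess risk $\alpha$ with probability $0.99$ needs $\Omega(d/\alpha^2+d/(\alpha\varepsilon))$ examples, whether or not it uses synthetic data.*

The substance of this theorem is a private, proper, agnostic learner for $H$. The synthetic examples are obtained from its output by post-processing.

### 4.4 The Trimmed-Volume Mechanism

We solve a slightly more general problem. A *record* consists of $c$ nonzero vectors $a\in\mathbb R^k$ of norm at most one, and a loss $\ell(\theta)\in[0,1]$ that depends only on the $c$ signs $\operatorname{sgn}\langle a,\theta\rangle$. Let $\mathcal L$ be the sum of the losses of $n$ records.

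Fix $L\ge1$. We call $\theta$ *admissible* if $\|\theta\|\le1$ and $|\langle a,\theta\rangle|\ge2e^{-L}$ for every vector $a$ in the dataset. For classifiers on $X$, we will take $L$ polynomial in $d$ and $b$.

**Theorem 4.4.** *There is an $(\varepsilon,\delta)$-private mechanism whose output $\hat\theta\in\mathbb R^k$ has a density and satisfies the following. For every admissible $\theta^\circ$, with probability at least $1-\delta$,*

$$\mathcal L(\hat\theta)\le\mathcal L(\theta^\circ)+O\Big(\frac{ck}{\varepsilon}\,\log^4(2cn)\,\log^2\frac{2cnkL}{\varepsilon\delta}\Big).\tag{6}$$

The exponential mechanism with a uniform prior has error of order $kL/\varepsilon$, since good parameters may occupy volume $e^{-kL}$. We use a prior that depends on the data and magnifies small regions.

**Definition 4.1.** *Let $A=(a_i)$ be a list of vectors and let $W>0$. Put*

$$s(u)=\min\{1,\max\{|u|,e^{-L}\}\},\qquad\zeta_i(\theta)=\log s(\langle a_i,\theta\rangle),$$

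$$M(z)=I+\sum_ie^{-2z_i}a_ia_i^\top,\qquad V(z)=-\tfrac12\log\det M(z).$$

*The trimmed log-volume at $\theta$ is*

$$F_A(\theta)=\max_t\big[V(\zeta(\theta)+t)-\|t\|^2/W\big].\tag{7}$$

The matrix $M(\zeta(\theta))$ defines an ellipsoid around $\theta$ that is confined by the hyperplanes $a_i^\perp$. Eq. (7) allows hyperplane $i$ to be pushed away by a factor $e^{t_i}$, at a price $t_i^2/W$.

Replace each loss by its continuous upper bound

$$\bar\ell(\theta)=\max\Big\{\ell(\theta),\ \max_a\big(1-e^L|\langle a,\theta\rangle|\big)\Big\},$$

where $a$ ranges over the vectors of that record. Let $\bar{\mathcal L}$ be the sum of these losses, and let $A$ list all vectors in the dataset. The mechanism samples $\hat\theta$ with density proportional to

$$\exp\big(-F_A(\theta)-\|\theta\|-\beta\bar{\mathcal L}(\theta)\big).\tag{8}$$

The parameters $W$ and $\beta$ are given in Sec. S1.1.

## 5 Discussion

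### 5.1 Factors Influencing the Sample Size

A one-dimensional calculation explains the design. At a small distance $u$ from $j$ coincident hyperplanes, the prior $e^{-F_A}$ is about $\sqrt j\,e^{-W/(4j)}/u$. The factor $1/u$ gives equal mass to each of the $L$ scales, which replaces the cost $kL$ by about $k\log L$. The factor $e^{-W/(4j)}$ suppresses regions singled out by only a few records.

The difficulty is that a region can be singled out in many directions at once. Protecting against all of them by one global estimate would require $W$ of order $k$, and hence error of order $k^2$. Lemmas S4 and S5 compare the prior with capped versions of itself and show that a polylogarithmic $W$ suffices when $c$ and $\varepsilon$ are constant.

### 5.2 Limitations

These are sample complexity results, and we do not claim that Eq. (8) can be sampled efficiently. Theorem 4.3 depends polylogarithmically on $b$, whereas [3, 15, 22] depend only on $\log^*b$. Those bounds remain better when $b$ is exponentially large in a power of $d$. We do not determine the optimal dependence on $b$ in Theorem 4.1.

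## 6 Conclusion

For linear classifiers and constant $\varepsilon$, training on private synthetic data needs only polylogarithmically more real examples than training without privacy. Making synthetic and real data close in $H\Delta H$-distance costs a further factor of $\sqrt d$. This gives a sample complexity counterpart to the observation in [9] that the DA bound asks for too much. It remains open to combine near-linear dependence on $d$ with $\log^*$ dependence on precision, and to treat classifiers that are nonlinear in their parameters.

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.

[3] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT, 2019.

[4] S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.

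[5] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *JACM*, 2013.

[6] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

[7] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[8] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. 2006.

[9] F.-C. Chang, H.-J. Wang, C.-N. Chou, E. Y. Chang. G2R bound: A generalization bound for supervised learning from GAN-synthetic data. arXiv:1905.12313.

[10] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[12] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC, 2011.

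[13] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[14] R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research*, 2012.

[15] H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. NeurIPS, 2020.

[16] D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.

[17] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[18] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[19] W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

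[21] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

[22] K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. 2025.

[23] L. Odunlami, T. Riedlinger, H. Gottschalk. When does training on synthetic data provably work? arXiv:2610.28036.

[24] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[25] S. Xu, W. W. Sun, G. Cheng. Utility theory of synthetic data generation. arXiv:2305.10015.

## S1 Supplementary Materials

### S1.1 Proof of Theorem 4.4

Put $N=cn$ and

$$\Delta=C_0\log\frac{2NkL}{\varepsilon\delta},\qquad m=\lceil\log_2N\rceil+1,\qquad G=300m\Delta,$$

$$\Lambda=8mG,\qquad W=\frac{12c\Lambda^2}{\varepsilon},\qquad\beta=\frac{\Delta^2}W.$$

Choose the absolute constant $C_0$ so large that

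$$e^\Delta\ge10^4\,m\,(NkLW)^2/\delta.\tag{S1}$$

This is possible because $W$ is polynomial in $N$, $\Delta$ and $1/\varepsilon$. All numerical estimates involving $e^{-\Delta}$ below follow from Eq. (S1). We prove Eq. (6) with additive error $2kW$.

#### S1.1.1 Preliminaries

Let $A$ be any list of at most $N$ nonzero vectors of norm at most one. A *weight for $A$* is a function $w(\theta)=\exp(-\|\theta\|-\beta\bar{\mathcal L}(\theta))$, where $\bar{\mathcal L}$ is summed over records whose vectors occupy distinct positions of $A$. The list may contain additional vectors. Let $\pi_{A,w}$ have density proportional to $e^{-F_A}w$. We omit the subscript $A$ when it is fixed.

By Cauchy–Binet, $\det(\sum_ie^{2x_i}v_iv_i^\top)$ is a nonnegative combination of exponentials of linear functions of $x$. Its logarithm is therefore convex. In particular, $V$ is concave. Taking the tangent at $x=0$ gives

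$$\sum_iv_iv_i^\top=I\quad\Longrightarrow\quad\tfrac12\log\det\Big(\sum_ie^{2x_i}v_iv_i^\top\Big)\ge\sum_i\|v_i\|^2x_i.\tag{S2}$$

Cauchy–Binet also gives

$$\det\Big(I+\sum_iv_iv_i^\top\Big)^{1/2}\le\sum_B\operatorname{vol}(v_B).\tag{S3}$$

Here $B$ ranges over index sets of linearly independent vectors, $\operatorname{vol}(v_B)$ is the volume of their parallelepiped, and the empty set contributes one.

We have $V\le0$. The partial derivatives of $V$ are the leverage scores

$$\sigma_i(z)=e^{-2z_i}a_i^\top M(z)^{-1}a_i\in(0,1),\qquad\sum_i\sigma_i(z)\le k.$$

The objective in Eq. (7) thus has a unique maximizer $t^*=t^*(\theta)$. With $z^*=\zeta(\theta)+t^*$, it satisfies

$$t_i^*=W\sigma_i(z^*)/2\in(0,W/2).\tag{S4}$$

Finally, writing $\|u\|_M^2=u^\top Mu$, we have

$$\|u\|\le\|u\|_{M(z)},\qquad|\langle a_i,u\rangle|\le e^{z_i}\|u\|_{M(z)}.\tag{S5}$$

**Lemma S1.** *Let $f:\mathbb R\to[0,1]$ have integral $I_f$. Let $v_1,\dots,v_j$ be linearly independent vectors of norm at most one. Use coordinates $u_1,\dots,u_k$ in an orthonormal basis extending their Gram–Schmidt basis. For all real $o_1,\dots,o_j$,*

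$$\int\frac{\operatorname{vol}(v_1,\dots,v_j)}{\prod_{i\le j}s(o_i+\langle v_i,u\rangle)}\prod_{l\le k}f(u_l)\,du\le(I_f+2L)^jI_f^{k-j}.$$

*Proof.* The form $\langle v_i,u\rangle$ equals $g_iu_i$ plus a function of earlier coordinates, where $0<g_i\le1$. The volume is $\prod_ig_i$. Since $1/s\ge1$ and $\int_{\mathbb R}(1/s-1)=2L$, for every offset $o$ we have

$$\int\frac{g_if(u_i)}{s(o+g_iu_i)}\,du_i\le I_f+2L.$$

Integrate the coordinates in reverse order. □

#### S1.1.2 Accuracy

**Lemma S2.** *For every list $A$, we have $\int e^{-F(\theta)-\|\theta\|}d\theta\le e^{k\Delta}$. Moreover, for every admissible $\theta^\circ$, the output of Eq. (8) satisfies $\mathcal L(\hat\theta)\le\mathcal L(\theta^\circ)+2kW$ with probability at least $1-\delta$.*

*Proof.* Taking $t=0$ in Eq. (7) and using Eq. (S3) gives

$$e^{-F(\theta)}\le\sum_B\frac{\operatorname{vol}(a_B)}{\prod_{i\in B}s(\langle a_i,\theta\rangle)}.$$

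There are at most $(N+1)^k$ terms. In every orthonormal basis, $e^{-\|\theta\|}\le\prod_le^{-|\theta_l|/\sqrt k}$. Lemma S1 bounds the integral by $((N+1)(2\sqrt k+2L))^k\le e^{k\Delta}$.

Next, let $z$ maximize $V(z)-\sum_iz_i/W$ subject to $z\ge\zeta(\theta^\circ)$ coordinatewise. A maximizer exists because $V\le0$. Call $i$ *raised* if $z_i>\zeta_i(\theta^\circ)$. Optimality gives $\sigma_i(z)\le1/W$ for every $i$, with equality for raised indices. Hence at most $kW$ indices are raised.

Consider the ellipsoid

$$E=\{\theta:\|\theta-\theta^\circ\|_{M(z)}\le1/2\}.$$

Its volume is at least $e^{V(z)}k^{-k/2}$. For $\theta\in E$, Eq. (S5) shows that every unraised form keeps its sign and has absolute value at least $e^{-L}$. Thus

$$\bar{\mathcal L}(\theta)\le\mathcal L(\theta^\circ)+kW.$$

Eq. (S5) also gives $\|\theta\|\le2$ and $\zeta_i(\theta)\le z_i+1$ for every $i$. By concavity of $V$,

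$$F(\theta)\le V(z)+\max_t\sum_i\Big(\sigma_i(z)(1+t_i)-\frac{t_i^2}W\Big)\le V(z)+k+\frac W4\sum_i\sigma_i(z)^2\le V(z)+2k.$$

Integrating over $E$, the normalizing constant of Eq. (8) is at least

$$\exp\big(-k\Delta-\beta(\mathcal L(\theta^\circ)+kW)\big).$$

By the first claim, the probability that $\bar{\mathcal L}(\hat\theta)>\mathcal L(\theta^\circ)+2kW$ is at most

$$e^{2k\Delta-\beta kW}=e^{2k\Delta-k\Delta^2}\le\delta.$$

Since $\mathcal L\le\bar{\mathcal L}$, the result follows. □

#### S1.1.3 Effect of One Vector

Put $\varepsilon_0=3\Lambda^2/W=\varepsilon/(4c)$.

**Lemma S3.** *Let $A'$ be $A$ with one additional vector $a$. Then $F_{A'}\le F_A$ everywhere. If the maximizer for $A'$ at $\theta$ has $t_a^*\le\Lambda$, then $F_A(\theta)\le F_{A'}(\theta)+\varepsilon_0$.*

*Proof.* An additional vector decreases $V$ and adds a nonnegative penalty. This proves the first claim.

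Write the maximizer for $A'$ as $(t^*,t_a^*)$. Let $z^*$ and $(\sigma^*,\sigma_a^*)$ be the corresponding point and leverage scores. By Eq. (S4), $\sigma_a^*\le2\Lambda/W\le1/2$.

Take any $t$ indexed by $A$. Put $r=\|t-t^*\|$ and $z=(\zeta(\theta)+t,\ z_a^*+r)$. Every coordinate of $z$ exceeds that of $z^*$ by at most $r$. Hence $M_{A'}(z)\succeq e^{-2r}M_{A'}(z^*)$, and so $\sigma_a(z)\le\sigma_a^*$. The rank-one determinant formula and concavity give

$$\begin{aligned}
V_A(\zeta(\theta)+t)&=V_{A'}(z)-\tfrac12\log(1-\sigma_a(z))\\
&\le V_{A'}(z^*)+\langle\sigma^*,t-t^*\rangle+\sigma_a^*r+\sigma_a^*.
\end{aligned}$$

By Eq. (S4), $\|t\|^2/W=\|t^*\|^2/W+\langle\sigma^*,t-t^*\rangle+r^2/W$. Subtracting,

$$\begin{aligned}
V_A(\zeta(\theta)+t)-\frac{\|t\|^2}W&\le F_{A'}(\theta)+\frac{(t_a^*)^2+2t_a^*r-r^2+2t_a^*}W\\
&\le F_{A'}(\theta)+\frac{2\Lambda^2+2\Lambda}W.
\end{aligned}$$

Maximize over $t$. □

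#### S1.1.4 Large Trimming Is Unlikely

It remains to show that $\max_it_i^*<\Lambda$ with high probability. For each *level* $\omega\in\{G,3G,\dots,(2m-1)G\}$, define

$$\psi_\omega(u)=\min\{u,\omega\}^2-\Delta^2\,\mathbb I[u>\omega],$$

$$\tilde F_\omega(\theta)=\sup\Big\{V(\zeta(\theta)+t)-\frac1W\sum_i\psi_\omega(t_i)\ :\ t_i\le\omega+2\Delta\text{ for all }i\Big\}.$$

We show that $F-\tilde F_\omega$ is rarely large, and that large trimming forces it to be large at some level.

**Lemma S4.** *For every list $A$, weight $w$ and level $\omega$,*

$$\mathbb E_{\theta\sim\pi_{A,w}}\,e^{F(\theta)-\tilde F_\omega(\theta)}\le e^6.$$

*Proof.* We compare each point $\theta$ with a nearby random point $\xi$.

*Step 1: a local metric.* Let $\phi(u)=u^2$ for $u\le\omega$ and $\phi(u)=2\omega u-\omega^2$ for $u>\omega$. This function is convex and satisfies

$$\phi'(u)=2\min\{u,\omega\},\qquad\min\{u,\omega\}^2\le\phi(u)\le u^2.$$

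Put $\gamma=1/(NL^2W^2)$. Let $z(\xi)$ be the maximizer of the $2\gamma$-strongly concave function

$$\Psi_\xi(z)=V(z)-\frac1W\sum_i\phi(z_i-\zeta_i(\xi))-\gamma\|z\|^2,$$

and put $\tau_i(\xi)=z_i(\xi)-\zeta_i(\xi)$.

We have $\tau_i(\xi)\ge0$. Otherwise $z_i(\xi)<0$ as well, and $\partial_i\Psi_\xi$ would be positive at the maximizer.

The point $z^*$ of Eq. (S4) satisfies $\gamma\|z^*\|^2\le1$. Evaluating $\Psi_\xi$ there shows that

$$F(\xi)\le V(z(\xi))-\frac1W\sum_i\phi(\tau_i(\xi))+1.\tag{S6}$$

Write $M_\xi=M(z(\xi))$.

*Step 2: the metric varies slowly.* The function $s$ is $1$-Lipschitz. Also, $\min\{u,\omega\}$ is $e^\omega$-Lipschitz as a function of $e^{-u}$. Eq. (S5) therefore gives, for all $z,\theta,\xi$,

$$\big|\min\{z_i-\zeta_i(\theta),\omega\}-\min\{z_i-\zeta_i(\xi),\omega\}\big|\le e^\omega\|\theta-\xi\|_{M(z)}.\tag{S7}$$

Put $\eta=e^{-\omega-\Delta}$. Let $K(\theta,\cdot)$ be the density of the Gaussian with mean $\theta$ and covariance $\eta^2M_\theta^{-1}$. Call $(\theta,\xi)$ *near* if $\|\xi-\theta\|_{M_\theta}\le2\eta\sqrt k$. By Markov's inequality, a draw $\xi\sim K(\theta,\cdot)$ gives a near pair with probability at least $3/4$.

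For a near pair, Eq. (S7) and $\nabla\Psi_\theta(z(\theta))=0$ imply

$$\|\nabla\Psi_\xi(z(\theta))\|\le4\sqrt{Nk}\,e^{-\Delta}/W.$$

By strong concavity,

$$\|z(\xi)-z(\theta)\|\le\frac{2\sqrt{Nk}\,e^{-\Delta}}{\gamma W}\le\frac1{100k}.$$

Thus $e^{-1/(50k)}M_\theta\preceq M_\xi\preceq e^{1/(50k)}M_\theta$. Comparing the Gaussian densities, every near pair satisfies

$$K(\theta,\xi)\le2K(\xi,\theta),\qquad\|\theta-\xi\|_{M_\xi}\le4\eta\sqrt k.\tag{S8}$$

*Step 3: comparing the weights.* Fix a near pair. Put

$$z=z(\xi),\qquad t=z-\zeta(\theta),\qquad\nu=\#\{i:t_i>\omega\},\qquad\kappa=4\sqrt k\,e^{-\Delta}\le\frac1{2N}.$$

If $t_i\le\omega$, Eqs. (S5) and (S8) give

$$|\langle a_i,\theta-\xi\rangle|\le\kappa\,s(\langle a_i,\theta\rangle).$$

Consider a record all of whose vectors satisfy this inequality. A form with $|\langle a_i,\theta\rangle|\ge2e^{-L}$ keeps its sign, and its term $1-e^L|\langle a_i,\cdot\rangle|$ is nonpositive at both points. For any other form, that term changes by at most $2\kappa$. If such a form changes sign, the term is at least $1-2\kappa$ at both points. In every case, $\bar\ell$ changes by at most $2\kappa$.

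At most $\nu$ records remain, and each changes by at most one. Since $\beta\le1$ and $\|\theta-\xi\|\le1$,

$$w(\theta)\le e^{2+\beta\nu}w(\xi).\tag{S9}$$

*Step 4: comparing the volumes.* Let $\tilde t_i=\min\{t_i,\omega+2\Delta\}$. Then

$$M(\zeta(\theta)+\tilde t)\preceq M_\xi+\sum_i\frac{e^{-2\omega-4\Delta}}{s(\langle a_i,\theta\rangle)^2}\,a_ia_i^\top.$$

Put $v_i=\eta M_\xi^{-1/2}a_i$. Eq. (S3) gives $V(\zeta(\theta)+\tilde t)\ge V(z)-\log J(\theta,\xi)$, where

$$J(\theta,\xi)=\sum_B\frac{e^{-\Delta|B|}\operatorname{vol}(v_B)}{\prod_{i\in B}s(\langle a_i,\theta\rangle)}.$$

By Eq. (S7) and $\tau_i(\xi)\ge0$, we have $\min\{t_i,\omega\}^2\le\phi(\tau_i(\xi))+\kappa(2\omega+1)$. Since $2\omega+1\le W$, it follows that

$$\frac1W\sum_i\psi_\omega(\tilde t_i)\le\frac1W\sum_i\phi(\tau_i(\xi))+1-\beta\nu.$$

The vector $\tilde t$ is feasible in the definition of $\tilde F_\omega(\theta)$. Using Eq. (S6),

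$$\tilde F_\omega(\theta)\ge F(\xi)-2-\log J(\theta,\xi)+\beta\nu.$$

Together with Eq. (S9), this shows that every near pair satisfies

$$e^{-\tilde F_\omega(\theta)}w(\theta)\le e^4J(\theta,\xi)\,e^{-F(\xi)}w(\xi).\tag{S10}$$

*Step 5: integration.* Under $\theta\sim K(\xi,\cdot)$, we can write $\langle a_i,\theta\rangle=\langle a_i,\xi\rangle+\langle v_i,u\rangle$ with $u$ standard Gaussian. Lemma S1 gives

$$\int J(\theta,\xi)K(\xi,\theta)\,d\theta\le\big(1+(1+2L)e^{-\Delta}\big)^N\le e.$$

Combining this with Eqs. (S8) and (S10),

$$\begin{aligned}
\int e^{-\tilde F_\omega}w&\le\frac43\iint_{\rm near}e^{-\tilde F_\omega(\theta)}w(\theta)K(\theta,\xi)\,d\xi\,d\theta\\
&\le\frac83e^4\int e^{-F(\xi)}w(\xi)\int J(\theta,\xi)K(\xi,\theta)\,d\theta\,d\xi\\
&\le e^6\int e^{-F}w.
\end{aligned}$$

□

**Lemma S5.** *If $\max_it_i^*(\theta)\ge\Lambda$, then $F(\theta)-\tilde F_\omega(\theta)\ge\Delta$ for some level $\omega$.*

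*Proof.* Let $\nu_j=\#\{i:t_i^*\ge2jG\}$. Since $\nu_0<2^m$ and $\nu_m\ge1$, some $j<m$ satisfies $\nu_j\le2\nu_{j+1}$. Take $\omega=(2j+1)G$.

Let $t$ be any vector with all $t_i\le\omega+2\Delta$. Put $x=t^*-t$ and $\sigma=\sigma(z^*)$. By concavity,

$$\Gamma:=V(z^*)-\langle\sigma,x\rangle-V(z^*-x)\ge0.$$

Eq. (S4) gives the identity

$$F(\theta)-\Big[V(\zeta(\theta)+t)-\frac1W\sum_i\psi_\omega(t_i)\Big]=\Gamma+\frac{\|x\|^2}W-\frac1W\sum_i\big(t_i^2-\psi_\omega(t_i)\big).\tag{S11}$$

It suffices to bound the right side below by $\Delta$.

*The last sum.* A summand vanishes if $t_i\le\omega$. Otherwise it is at most

$$4\omega\Delta+5\Delta^2\le18mG\Delta\le G^2/16.$$

Among the indices with $t_i>\omega$, those with $t_i^*<\omega-G$ have $x_i^2\ge G^2$. At most $\nu_j\le2\nu_{j+1}$ others remain. Also, each of the $\nu_{j+1}$ indices with $t_i^*\ge\omega+G$ has $x_i\ge G-2\Delta\ge G/2$. Hence

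$$\|x\|^2\ge\frac{G^2}8\,\#\{i:t_i>\omega\}.$$

The right side of Eq. (S11) is therefore at least $\Gamma+\|x\|^2/(2W)$.

*The largest coordinate.* Relabel so that $T=t_1^*=\max_it_i^*$. Then

$$x_1\ge T-2mG\ge3T/4,\qquad\sigma_1=\max_i\sigma_i=2T/W\ge1/W.$$

Put $v_i=e^{-z_i^*}M(z^*)^{-1/2}a_i$, so that $\|v_i\|^2=\sigma_i$. Append the columns of $M(z^*)^{-1/2}$ as further vectors, with $x_i=0$ for these. Then $\sum_iv_iv_i^\top=I$ and

$$\Gamma=\tfrac12\log\det U-\langle\sigma,x\rangle,\qquad U=\sum_ie^{2x_i}v_iv_i^\top.$$

Let $U_\perp$ be the compression of $U$ to $v_1^\perp$. Since $U-e^{2x_1}v_1v_1^\top$ is positive semidefinite, cofactor expansion gives

$$\det U\ge e^{2x_1}\sigma_1\det U_\perp.$$

The projections of the $v_i$ onto $v_1^\perp$ decompose the identity of that space. Their squared norms are $\|v_i\|^2-\mu_i$, where $\mu_i=\langle v_i,v_1\rangle^2/\sigma_1$. Applying Eq. (S2) to them yields

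$$\Gamma\ge x_1+\tfrac12\log\sigma_1-\sum_i\mu_ix_i.$$

On the original indices, $0\le\mu_i\le\sigma_1$ and $\sum_i\mu_i\le1$. Cauchy–Schwarz therefore gives

$$\Gamma\ge\tfrac34T-\tfrac12\log W-\sqrt{\sigma_1}\,\|x\|.$$

Using $\Gamma\ge\Gamma/4$ and minimizing over $\|x\|$,

$$\Gamma+\frac{\|x\|^2}{2W}\ge\frac{3T}{16}-\frac{\log W}8-\frac{W\sigma_1}{32}=\frac{T-\log W}8\ge\Delta.$$

□

Lemmas S4 and S5, Markov's inequality and a union bound over the levels show that, for every $A$ and $w$,

$$\pi_{A,w}\big[\max_it_i^*\ge\Lambda\big]\le\delta_0:=me^{6-\Delta}.\tag{S12}$$

#### S1.1.5 Privacy

Let $A'$ be $A$ with one additional vector, and let $w$ be a weight for $A$. It is also a weight for $A'$. Write $\pi,\pi'$ for the two distributions and $Z,Z'$ for their normalizing constants.

By Lemma S3, $e^{-F_A}\le e^{-F_{A'}}$ everywhere. By Lemma S3 and Eq. (S12), $e^{-F_{A'}}\le e^{\varepsilon_0}e^{-F_A}$ outside a set of $\pi'$-probability at most $\delta_0$. Hence

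$$Z\le Z',\qquad(1-\delta_0)Z'\le e^{\varepsilon_0}Z.$$

For every event $E$, it follows that

$$\pi'(E)\le e^{\varepsilon_0}\pi(E)+\delta_0,\qquad(1-\delta_0)\pi(E)\le e^{\varepsilon_0}\pi'(E).$$

Thus $\pi$ and $\pi'$ are $(\varepsilon_0,\delta_0)$-close.

To add a record, first add its $c$ vectors one at a time, and then add its loss to $\bar{\mathcal L}$. The last step changes the normalized density by a factor between $e^{-\beta}$ and $e^\beta$, and $\beta\le\varepsilon_0$.

Replacing a record is a removal followed by an addition. It therefore takes $2(c+1)\le4c$ steps, of which $2c$ contribute $\delta_0$. The two output distributions are $(\varepsilon,\,2ce^\varepsilon\delta_0)$-close, and $2ce^\varepsilon\delta_0\le\delta$. Together with Lemma S2, this proves Theorem 4.4. □

### S1.2 Proof of Theorem 4.3

**Admissibility.** Represent $x\in X$ by $a=(x,1)/(2^b\sqrt{d+1})$. Fix $h\in H$. Since $X$ is finite, a small shift of the bias followed by rescaling shows that the system

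$$h(x)\langle\theta,(x,1)\rangle\ge1\qquad(x\in X)$$

is feasible. The vectors $(x,1)$ span $\mathbb R^{d+1}$, so the feasible set has a vertex. By Cramer's rule, its coordinates are at most $(d+1)!\,2^{b(d+1)}$ in absolute value. After normalization, this vertex is admissible for every dataset with

$$L=O\big(d(b+\log(2d))\big).\tag{S13}$$

**Learning.** Apply Theorem 4.4 to the misclassification loss, with $c=1$, $k=d+1$ and $\delta/2$ in place of $\delta$. The empirical risk of $h_{\hat\theta}$ exceeds the minimum over $H$ by at most $2kW/n$. This is at most $\alpha/2$ once $n\ge\tilde O(d/(\alpha\varepsilon))$.

Uniform convergence within $\alpha/4$ gives $R_r(h_{\hat\theta})\le R^*+\alpha$ with the sample size in Eq. (4). If $R^*=0$, use the second fact in Sec. 3.2 instead.

**Synthesis.** Write $\hat\theta=(v,v_0)$. Almost surely $v\ne0$ and no point of $X$ lies on the decision boundary. Choose affinely independent points $u_1,\dots,u_d$ on that boundary, and output the examples

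$$(u_j+\rho v,+1),\qquad(u_j-\rho v,-1),\qquad j=1,\dots,d.$$

They are separated by $h_{\hat\theta}$.

Any unit parameter $\theta'=(v',v_0')$ that fits them satisfies $|\langle\theta',(u_j,1)\rangle|\le\rho\langle v',v\rangle$ for all $j$. As $\rho\to0$, every limit point of such parameters is orthogonal to all $(u_j,1)$ and has $\langle v',v\rangle\ge0$. It must therefore equal $\hat\theta/\|\hat\theta\|$.

By compactness, for small enough $\rho$ every fitting classifier agrees with $h_{\hat\theta}$ on $X$. Such a $\rho$ depends only on $\hat\theta$ and $X$. Privacy is preserved, and Eq. (5) follows.

**Lower bound.** The term $d/\alpha^2$ is necessary without privacy. For the other term, give each standard basis vector $e_i$ mass $8\alpha/d$ and an independent uniform label. Put the remaining mass at the origin with a fixed label. Then $R^*=0$.

Replacing one record changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Flipping the label of $e_i$ changes $8\alpha n/d$ records in expectation. If $n\le d/(96\alpha\varepsilon)$, the two resulting output laws are within $1/4$. Each label is then predicted incorrectly with probability at least $3/8$.

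On the other hand, risk at most $\alpha$ with probability $0.99$ bounds the expected fraction of incorrect labels by $1/8+0.01$. This is a contradiction. □

### S1.3 Proof of Theorem 4.1

Regard $\mathcal Z=X\times\{\pm1\}$ as a set of points in dimension $d+1$. Let $\mathcal Q$ consist of the indicators that two linear classifiers on $\mathcal Z$ disagree. This class has VC dimension $O(d)$ and is closed under complement. The label is itself a linear classifier on $\mathcal Z$, so $\mathcal Q$ contains all events appearing in Eq. (3).

Let $\hat D_r$ be the real empirical distribution and put $T=\lceil32\log|\mathcal Z|/\alpha^2\rceil=O(db/\alpha^2)$. Start with the uniform distribution $Q_1$ on $\mathcal Z$. For $j=1,\dots,T$:

1. Choose, as a function of $Q_j$ alone, a list of $n$ points whose empirical distribution is within $\alpha/8$ of $Q_j$ on $\mathcal Q$. Such a list exists by uniform convergence.

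2. Run Theorem 4.4 with the privacy parameters in Eq. (1), $c=2$ and $k=2(d+2)$. A parameter $\theta$ encodes a pair of classifiers and hence a query $q_\theta$. Give each real point the loss $1-q_\theta$ and each listed point the loss $q_\theta$. Call the selected query $q_j$.

3. Set $Q_{j+1}\propto Q_j\exp\big(q_j\sqrt{8\log|\mathcal Z|/T}\big)$.

Output $D_g=\frac1T\sum_jQ_j$. This is $(\varepsilon,\delta)$-private by composition.

As in Eq. (S13), every query has an admissible representative with $L$ polynomial in $d$ and $b$. The additive error in item 2 is at most $\alpha n/8$ when

$$n\ge\tilde O\Big(\frac{d\sqrt T}{\alpha\varepsilon}\Big)=\tilde O\Big(\frac{d^{3/2}\sqrt b}{\alpha^2\varepsilon}\Big).$$

With probability at least $1-\delta/2$, every round then satisfies

$$\max_{q\in\mathcal Q}(\hat D_r-Q_j)(q)\le(\hat D_r-Q_j)(q_j)+3\alpha/8.$$

The regret bound for exponential weights [8, Theorem 2.2] states that

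$$\max_{z\in\mathcal Z}\sum_jq_j(z)-\sum_jQ_j(q_j)\le\sqrt{T\log|\mathcal Z|/2}\le\alpha T/8.$$

Averaging gives $(\hat D_r-D_g)(q)\le\alpha/2$ for every $q\in\mathcal Q$. Closure under complement makes this bound two-sided. Uniform convergence of $\hat D_r$ to $D_r$ within $\alpha/2$ completes the proof. □

### S1.4 Proof of Theorem 4.2

**Hard distribution.** Put $k=\lfloor d/3\rfloor$ and $r=\lfloor(240\alpha)^{-2}\rfloor$, so that $1\le r\le k$. Draw independent uniform parameters $\mu_{ijl}\in[0,1]$ for $i,l\in[k]$ and $j\in[r]$.

A real example has features $(e_i,e_j,z)$, padded with zeros. The cell $(i,j)$ is uniform, and the coordinates $z_l$ are independent Bernoulli variables with means $\mu_{ijl}$. Every label is $-1$. Either inequality in Eq. (3) then provides the real mass of every halfspace within $\alpha$.

**Reconstruction.** For $B\subseteq[k]$ and $C\subseteq[r]$, the event $\{i\in B,\ j\in C,\ z_l=1\}$ is a halfspace on these examples. It says that the corresponding coordinates sum to at least three. Its mass is $\frac1{kr}\sum_{B\times C}\mu_{ijl}$.

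For each $l$, choose $\hat\mu_{\cdot\cdot l}\in[0,1]^{k\times r}$ to minimize the largest discrepancy from the estimated masses. When the synthesizer succeeds, all rectangle sums of $v=\hat\mu_{\cdot\cdot l}-\mu_{\cdot\cdot l}$ are at most $2\alpha kr$ in absolute value. Splitting rows and columns by sign gives

$$\sum_i\Big|\sum_j\chi_jv_{ij}\Big|\le8\alpha kr\qquad\text{for every }\chi\in\{\pm1\}^r.$$

For uniform signs, Khintchine's inequality gives

$$\mathbb E\Big|\sum_j\chi_jv_{ij}\Big|\ge\frac{\|v_{i\cdot}\|_2}{\sqrt2}\ge\frac{\|v_{i\cdot}\|_1}{\sqrt{2r}}.$$

The average of $|v_{ij}|$ is therefore at most $8\alpha\sqrt{2r}\le1/20$. Including the failure event, the average of $\mathbb E|\hat\mu_{ijl}-\mu_{ijl}|$ is at most $1/10$.

**Correlation.** Give an example $(e_i,e_j,z)$ the score

$$S=\sum_l\hat\mu_{ijl}(z_l-\mu_{ijl}).$$

Fix a triple $(i,j,l)$ and let $g(u)=\mathbb E[\hat\mu_{ijl}\mid\mu_{ijl}=u]$. Differentiating the Bernoulli likelihood shows that this triple contributes the following amount to the expected total score:

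$$\int_0^1u(1-u)g'(u)\,du=\int_0^1(2u-1)g(u)\,du\ge\frac16-\mathbb E|\hat\mu_{ijl}-\mu_{ijl}|.$$

The expected total score of the $n$ examples is thus at least $k^2r/15$.

**Privacy.** Let $S'$ be the score of a fixed example when the synthesizer receives an independent copy in its place. Conditional independence gives $\mathbb ES'=0$ and $\mathbb E(S')^2\le k/4$. Its positive and negative parts therefore have equal expectations, at most $\sqrt k/4$.

The variables $S$ and $S'$ are $(\varepsilon,\delta)$-close and bounded by $k$ in absolute value. Integrating their tails gives

$$\mathbb ES\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt k}4+2\delta k\le3\varepsilon\sqrt k.$$

Comparing the two estimates of the total score,

$$n\ge\frac{k^{3/2}r}{45\varepsilon}=\Omega\Big(\frac{d^{3/2}}{\alpha^2\varepsilon}\Big).$$

□
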